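\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Which noise spectrum makes a leaky integrate and fire neuron
respond fastest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can shorten the reaction time of a threshold device. Sobie, Babul
and de Sousa compared several noise spectra in a leaky integrate and fire
neuron receiving a current step, and found static noise fastest, with
$1/f$ noise close behind. We optimize over all stationary Gaussian noises
of a given variance. First we take one neuron, with unrectified input and
no spikes before the step, and maximize the probability of firing by a
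deadline that the noiseless neuron would miss. We prove that every
optimal spectrum consists of isolated lines, so that neither $1/f$ nor
Lorentzian noise is ever optimal. For steps at or above the threshold
current, static noise is the unique optimum at least until it has
recruited 35\% of the ensemble. For a threshold step with 30\% noise, a
single tone is exactly optimal at the 38\% mark. Next we take a population
of rectifying neurons whose time constants span a factor $e^{\Lambda}$,
with a threshold step and in the limit of weak noise. We minimize the
average of the median latencies, each in units of the neuron's own time
constant. Here $1/f$ noise is within a constant of the optimum, whereas
every other fixed power law and every Lorentzian loses at least an amount
of order $\Lambda$. Moreover, as $\Lambda\to\infty$, optimal noise must
distribute its power over the rescaled logarithmic frequency axis exactly
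as the relaxation rates are distributed. For log-uniform time constants
this is the $1/f$ law.
\end{abstract}

\maketitle

\section{Introduction}

A neuron at rest has to charge its membrane before it can report a
stimulus. In a noisy ensemble some neurons are already partly charged
when the stimulus arrives, and these respond early. The gain depends on
how the noise power is distributed over frequencies. Brunel {\it et al.}
\cite{brunel} showed that temporal correlations in the noise improve the
response of a firing rate to fast signals, and Nozaki {\it et al.}
\cite{nozaki} found circumstances in which $1/f$ noise outperforms white
noise in stochastic resonance.

Sobie, Babul and de Sousa \cite{sobie} simulated the step response of a
leaky integrate and fire (LIF) neuron under white, Lorentzian, $1/f$ and
static noise of equal variance. Static noise, a random constant current,
gave the earliest spikes, and $1/f$ noise trailed by about 5~ms. They
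called the first optimal and the second nearly optimal. This invites a
question that a comparison of examples cannot settle. Which of \emph{all}
spectra is the fastest, and is there a response problem whose solution is
really $1/f$ noise?

The existing theory takes the spectrum as given. It includes interval
statistics under weak colored noise \cite{sdl}, models driven by
fractional noise \cite{richard}, and exact variances of Gaussian level
crossing counts \cite{rawat}. Closest to our setting are the level crossing
approximations to the first passage time by Verechtchaguina {\it et al.}
\cite{vere} and, for a LIF neuron with a time dependent stimulus, by
Schwalger \cite{schwalger}. In probability theory, Mulgund \cite{mulgund}
recently determined the correlation matrix that makes the maximum of
finitely many standard Gaussians stochastically largest; that problem has
no stationarity constraint, filter or moving boundary. We know of no
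earlier solution of the optimization over spectra.

The answer has two parts. For one neuron with unrectified input and no
spikes before the step, and for a deadline that the noiseless neuron would
miss, the fastest noise is always a set of discrete tones. For a population with
a very wide log-uniform distribution of time constants, the median response
to a threshold step in weak noise selects the $1/f$ law on coarse frequency
scales. A log-uniform distribution of time constants is the standard
mechanism for \emph{producing} $1/f$ noise \cite{weissman,sobie}. Here the
same distribution, placed in the receivers, makes $1/f$ noise the best
input.

Section~\ref{model} sets up the model. Section~\ref{single} treats one
neuron, Section~\ref{pop} treats a population, and Section~\ref{conc}
concludes. Two technical arguments are given in the appendices.

\section{The LIF model\label{model}}

\subsection{Noise spectra and response time}

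We measure voltage and current in units of their threshold values. With
membrane time constant $\tau$, the model of Ref.~\cite{sobie} is
\begin{equation}
\tau\frac{dV}{dt}+V=\bigl[\mu\,\theta(t)+\sigma\eta(t)\bigr]_+ .
\label{lif}
\end{equation}
Here $\theta$ is the unit step, $\sigma>0$, and $x_+=\max(x,0)$ implements
the exclusion of negative currents in Ref.~\cite{sobie}. The neuron starts
from $V=0$ at time $-t_0\le0$. When $V$ reaches $1$ it spikes, and is then
held at $0$ for a refractory time $\tau_r$. The \emph{latency} $T$ is the
time of the first spike after the step. We call this the \emph{rectified
model}.

The noise is a centered stationary Gaussian process with
\begin{equation}
\av{\eta(t)\eta(0)}=\int\cos(\omega t)\,\nu(d\omega).
\end{equation}
A \emph{spectrum} is any probability measure $\nu$ on $[0,\infty)$, so
all spectra have the same power. Static noise is $\nu=\delta_0$. A
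\emph{tone} is $\nu=\delta_\omega$, that is,
$\eta=Z_1\cos\omega t+Z_2\sin\omega t$ with independent standard normal
$Z_1,Z_2$. We set $\tau=1$ until Section~\ref{pop}.

In the \emph{unrectified model} we drop the positive part in
Eq.~(\ref{lif}), and let the voltage evolve freely from $t=-\infty$ until
the step. Up to the first spike, $V(t)=\mu(1-e^{-t})+\sigma X(t)$, where
\begin{equation}
X(t)=\int_{-\infty}^te^{s-t}\eta(s)\,ds,\qquad
r(t)=\av{X(t)X(0)}=\int\cos(\omega t)\,\rho(d\omega),\qquad
\rho(d\omega)=\frac{\nu(d\omega)}{1+\omega^2}.
\label{X}
\end{equation}
The probability of responding by the deadline $t>0$ is then
\begin{equation}
P_\nu(t)=\Pr\{X(s)\ge a(s)\text{ for some }s\in[0,t]\},\qquad
a(s)=\frac{1-\mu(1-e^{-s})}{\sigma}.
\label{P}
\end{equation}
We assume $a>0$ on $[0,t]$, which says that the noiseless neuron misses the
deadline. A spectrum is \emph{optimal} if it maximizes $P_\nu(t)$.

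\subsection{Facts about Gaussian processes}

Let $Z$ be standard normal with density $\phi$ and tail $Q(x)=\Pr\{Z>x\}$,
and let $\Psi(x)=\av{(Z-x)_+}=\phi(x)-xQ(x)$. We use the following facts
about a centered Gaussian element of a separable Banach space
\cite{bogachev}.

\begin{enumerate}
\item[(G1)] Its support is a closed linear subspace. The root mean square
of its norm is at most a universal constant times the mean of its norm.

\item[(G2)] A continuous convex function $F$ of it has the law of $g(Z)$,
with $g$ convex and nondecreasing. This follows from Ehrhard's inequality
\cite{ehrhard}. Hence $F$ has no atom above its essential infimum, and its
median $g(0)$ is at most $\av F$ \cite{kwapien}.

\item[(G3)] In finite dimension and at fixed variances,
$\Pr\{X_l\le a_l\text{ for all }l\}$ is nondecreasing in the covariances
(Slepian \cite{slepian}). For a nondegenerate vector, its derivative with
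respect to $\av{X_iX_j}$ is the integral $m_{ij}$ of the joint density over
the face $\{x_i=a_i,\ x_j=a_j,\ x_l\le a_l\text{ for }l\ne i,j\}$
(Plackett \cite{plackett}).
\end{enumerate}

Equations~(\ref{X}) and (\ref{P}) also make sense for measures of mass less
than one. The measures of mass at most one form a compact set under vague
convergence, and \emph{$P_\nu(t)$ is continuous on this set}. Indeed, $r(s)$
is continuous in $\nu$ because $1/(1+\omega^2)$ vanishes at infinity, and the
bound $\av{[X(s)-X(s')]^2}\le(s-s')^2$ gives tightness in $C[0,t]$. The law
of $X$ is therefore continuous in $\nu$. By (G1) the essential infimum of
$\sup_{[0,t]}X/a$ is at most $0$, so by (G2) this supremum has no atom at $1$.

\section{The fastest noise for a single neuron\label{single}}

\subsection{Broadband noise is never optimal in the unrectified model}

The first result holds for any stimulus waveform.

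\begin{theorem}\label{lines}
Consider the unrectified model, with $a$ any positive continuous function
on $[0,t]$.

(i) Let $k\ge1$ be an integer and $0<\Omega\le2k/t$. If the part of $\nu$ in
$[0,\Omega]$ has more than $k$ support points, it can be replaced by $k$ tones
in that band, of the same total power, without decreasing $P_\nu(t)$. The
tones do not depend on $a$. If that part has infinitely many support points,
$P_\nu(t)$ increases strictly.

(ii) An optimal spectrum exists. Every optimal spectrum consists of lines,
finitely many in each bounded band. Some optimal spectrum has at most
$\lceil\Omega t/2\rceil$ lines in $[0,\Omega]$ for every $\Omega>0$.
\end{theorem}

\pf (i) Regard the restriction of $\rho$ to $[0,\Omega]$ as a measure in the
variable $x=\omega^2$, and replace it by its $k$-point Gauss quadrature rule.
Call the resulting measure $\tilde\rho$, and its covariance function
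$\tilde r$. The rule has positive weights and nodes in $(0,\Omega^2)$, and it
is exact for polynomials of degree below $2k$. It strictly underestimates the
integral of any function whose derivative of order $2k$ is positive
\cite{gautschi}. Exactness for $1$ gives $\tilde r(0)=r(0)$. Exactness for
$1+x$ shows that $\tilde\nu=(1+\omega^2)\tilde\rho$ is again a spectrum.

With $z=s\sqrt x$, the recurrence for Bessel functions gives
\begin{equation}
\frac{d^{2k}}{dx^{2k}}\cos(s\sqrt x)
=\sqrt{\frac\pi2}\left(\frac{s^2}{2}\right)^{2k}
\frac{J_{2k-1/2}(z)}{z^{2k-1/2}} .
\label{bessel}
\end{equation}
For $n>0$ the first positive zero of $J_n$ exceeds $\sqrt{n(n+2)}$
\cite{watson}, and for $n=2k-\frac12$ this exceeds $2k$. As
$z\le\Omega t\le2k$, the derivative (\ref{bessel}) is positive. Thus
\begin{equation}
\tilde r(0)=r(0),\qquad \tilde r(s)<r(s)\quad\text{for }0<s\le t .
\label{lower}
\end{equation}
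Applying (G3) on finer and finer grids gives $P_{\tilde\nu}(t)\ge P_\nu(t)$.
Strictness is proved in Appendix~\ref{strict}.

(ii) By compactness and continuity, the maximizers among measures of mass at
most one form a nonempty compact set. The zero measure is not among them.
If $\nu$ has mass $m\in(0,1)$, then
\[
P_{\nu/m}(t)-P_\nu(t)=\Pr\{\sqrt m\le\sup X/a<1\}>0,
\]
because the function $g$ of (G2) is continuous and its range contains
$(0,\infty)$. So every maximizer is a spectrum, and by the strict part of (i)
its support is locally finite. Finally, choose a maximizer that minimizes the
continuous functional $\int_0^tr(s)\,ds$. If it had more than
$\lceil\Omega t/2\rceil$ lines in some $[0,\Omega]$, Eq.~(\ref{lower}) would
give a maximizer with a smaller value. \epf

In particular, every $1/f^\alpha$ spectrum and every mixture of Lorentzians of
positive width is strictly improved by collecting its low frequency part into
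tones.

\subsection{Static noise versus a single tone: Exact results}

We return to the step, with $\mu\ge1$. The barrier $a$ is positive,
decreasing and convex, and its speed $b=-da/ds=a+(\mu-1)/\sigma$ satisfies
$b\ge a$. Put $q=\sqrt{1+\omega^2}$ and $a_t=a(t)$, and define
\begin{equation}
{\cal N}(\omega)=Q(qa_t)+\int_0^t\phi\bigl(qa(s)\bigr)\,
\av{[\omega Z-qb(s)]_+}\,ds .
\label{rice}
\end{equation}
To each spectrum we attach the frequency $\omega_\nu\ge0$ defined by
$r(0)=1/(1+\omega_\nu^2)$.

\begin{theorem}\label{tone}
Consider the unrectified model with $\mu\ge1$ and $a_t>0$.

(i) For every spectrum, $P_\nu(t)\le{\cal N}(\omega_\nu)$. The inequality is
strict if $\nu$ is not a point mass. It is an equality if
$\nu=\delta_\omega$ with $\omega t\le\pi$. Hence, whenever ${\cal N}$ attains
its global maximum in $[0,\pi/t]$, the optimal probability is
$\max{\cal N}$, and every optimal spectrum is a single line at a maximizer of
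${\cal N}$. This is the case if $t\le15a_t^2$.

(ii) If $a_t\ge3/8$, static noise is the unique optimal spectrum.

(iii) If $\mu=1$, $\sigma=0.3$ and $a_t=0.3$, every optimal spectrum is a
single tone with $0<\omega<1.3$.
\end{theorem}

Static noise gives $P=Q(a_t)$, with $Q(3/8)\approx0.354$ and
$Q(0.3)\approx0.382$. The values of $\mu$ and $\sigma$ in (iii) are those of
Ref.~\cite{sobie} to within 0.5\%. With $\tau=7.93$~ms as there, the deadline
in (iii) is 19~ms and the tone lies below 27~Hz. The proof of (i) adapts to a
moving barrier the classical fact that the cosine process attains Rice's bound
at a fixed level \cite{llr}.\medskip

\pf (i) Suppose first that $\nu$ has bounded support, so that $X$ is smooth.
Let $N$ be the number of components of $\{s\in[0,t]:X(s)\ge a(s)\}$. Almost
surely, each component either contains $t$ or ends in a downcrossing. By
Rice's formula \cite{cl}, the rate of downcrossings at time $s$ is the density
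of $X(s)$ at $a(s)$ times $\av{[-\dot X(s)-b(s)]_+}$. The variables $X(s)$ and
$\dot X(s)$ are independent, with variances $1/q^2$ and $\omega^2/q^2$ at
$\omega=\omega_\nu$. Therefore $\av N={\cal N}(\omega_\nu)$, and
\begin{equation}
P_\nu(t)\le{\cal N}(\omega_\nu)-\Pr\{X\in O\},
\label{defect}
\end{equation}
where $O$ is the open set of paths for which $X-a$ takes the signs $+,-,+$ at
some three increasing times. Since $O$ is open, Eq.~(\ref{defect}) extends to
any spectrum by approximating it with its normalized restrictions to $[0,n]$.

If $\nu$ is not a point mass, then for small $\ell>0$ the numbers
$e^{\pm i\omega\ell}$, with $\omega$ in the support of $\nu$, take at least
three values. No nonzero quadratic polynomial vanishes at all of them. So
$(X(0),X(\ell),X(2\ell))$ is nondegenerate, and $\Pr\{X\in O\}>0$.

For a tone with $0<\omega t<\pi$, and $0\le s_1<s<s_2\le t$, we have
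\[
X(s)=\frac{X(s_1)\sin\omega(s_2-s)+X(s_2)\sin\omega(s-s_1)}
{\sin\omega(s_2-s_1)} .
\]
By concavity of the sine, the two weights are at least those of linear
interpolation. Since $a$ is positive and convex, $X\ge a$ at $s_1$ and $s_2$
implies $X\ge a$ between them. Thus $N\le1$ and $P=\av N$. The cases
$\omega t=0$ and $\omega t=\pi$ follow by continuity. The last claim of (i) is
proved together with (ii).

(ii) For $\omega>0$ put $c=1/q$ and $h=\omega/q$, so that $c^2+h^2=1$. With
$x=qa(s)$ and $y=b(s)/h$, differentiation of Eq.~(\ref{rice}) gives
\begin{equation}
{\cal N}'(\omega)=-ha_t\phi(qa_t)
+\int_0^t\phi(x)\bigl[c^2\phi(y)+h^2(1-x^2)\Psi(y)\bigr]ds .
\label{deriv}
\end{equation}
The bracket is at most $\phi(y)$, since $0\le\Psi(y)\le\phi(y)$. The
exponential integral $E_1(z)=e^{-z}\int_0^\infty e^{-u}(z+u)^{-1}du$ is at most
$e^{-z}/\sqrt{2z}$, by the Cauchy--Schwarz inequality. Using $b\ge a$ and
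$ds\le|da|/a$, we obtain
\begin{equation}
\int_0^t\phi(x)\phi(y)\,ds\le\frac1{4\pi}E_1\!\left(\frac{a_t^2}{2c^2h^2}\right)
\le h\phi(qa_t)\,\frac{c\,e^{-a_t^2/2h^2}}{\sqrt{8\pi}\,a_t}.
\label{E1}
\end{equation}
So ${\cal N}'(\omega)<0$ whenever $c\,e^{-a_t^2/2h^2}<\sqrt{8\pi}\,a_t^2$. If
$t\le15a_t^2$, this holds for all $\omega\ge\pi/t$, because $c<t/\pi$ there.
That completes (i). Also, $c\le e^{-h^2/2}$ implies
$c\,e^{-a_t^2/2h^2}\le e^{-a_t}$, and $\sqrt{8\pi}\,a_t^2e^{a_t}>1.02$ for
$a_t\ge3/8$. In that case ${\cal N}$ is strictly decreasing, which proves (ii).

(iii) Here $t=\ln(100/9)$ and $\pi/t>1.3$. For $\omega\ge1.3$ we have $q>1.64$
and $x>0.49$. We bound the first term in the bracket of Eq.~(\ref{deriv}) by
Eq.~(\ref{E1}), and use $\Psi(y)<0.4$ and $ds=|dx|/x$ in the second:
\[
\frac{{\cal N}'(\omega)}{h\phi(qa_t)}
\le-0.3+\frac{1.64^{-3}}{0.3\sqrt{8\pi}}+0.4\int_{0.49}^1\frac{1-x^2}{x}\,dx
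<-0.3+0.151+0.134<0 .
\]
All maximizers therefore lie in $[0,1.3)$. To exclude $\omega=0$ we evaluate
${\cal N}(1)$. With $x_0=0.3\sqrt2$,
\[
{\cal N}(1)=Q(x_0)+\int_{x_0}^{\sqrt2/0.3}\phi(x)\Psi(x)\frac{dx}{x}.
\]
Extending the integral to infinity changes it by less than $10^{-9}$, and gives
\[
Q(x_0)+\frac{E_1(0.18)}{4\pi}-\frac{Q(x_0)^2}{2}
\approx0.33569+0.10423-0.05634=0.38358 .
\]
Thus ${\cal N}(1)>0.383>{\cal N}(0)=Q(0.3)\approx0.38209$. \epf

The first term of Eq.~(\ref{rice}) also shows why $1/f$ noise does well. For
$\mu=1$ we have $P_\nu(t)\ge Q(qa_t)$ at $\omega=\omega_\nu$, and this is the
static response delayed by $\tau\ln q$. For a $1/f$ band from $0.5$~Hz to
$10^5$~Hz the delay is $4.7$~ms, comparable to the lag reported in
Ref.~\cite{sobie}.

\subsection{Static noise in the rectified model}

Rectification turns fast fluctuations into a mean current, which could
conceivably favor them. For the earliest spikes it does not.

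\begin{proposition}\label{rect}
Consider the rectified model with $\mu\ge1$, and suppose that
$\bar a=a_t/(1-e^{-t-t_0})\ge\sqrt{2/\pi}$. Then $\Pr\{T\le t\}\le Q(\bar a)$
for every spectrum. Static noise attains this bound to within $Q(1/\sigma)$,
and exactly if $t\ge\tau_r+\ln(1+1/\mu)$.
\end{proposition}

The hypothesis covers the first 21\% of the ensemble.\medskip

\pf Let $U$ solve $\dot U+U=\mu\theta+\sigma\eta_+$ with $U(-t_0)=0$ and no
reset. Then $V\le U$. After the step $U$ cannot fall back below $1$, so $T\le t$
implies $U(t)\ge1$. The latter means $W\ge\bar a$, where $W$ is the average of
$\eta_+(s)$ over $[-t_0,t]$ with weight proportional to $e^s$.

By (G2), $W$ has the law of $g(Z)$ with $g$ convex. Choose $z\ge0$ with
$\av{Z\,|\,Z>z}=\bar a$. Jensen's inequality gives $\av{(W-z)_+}\le\Psi(z)$, and
then
\[
g(\bar a)\le\av{g(Z)\,|\,Z>z}\le z+\Psi(z)/Q(z)=\bar a .
\]
Since $\av W=\phi(0)<\bar a$, there is no atom at $\bar a$, and the bound
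follows.

For static noise $\eta=Z$, a neuron with $\bar a\le Z\le1/\sigma$ is silent
before the step and fires by time $t$. A neuron with $Z>1/\sigma$ receives a
current above $\mu+1$ after the step, and fires within
$\tau_r+\ln(1+1/\mu)$ from any state. \epf

\section{How a population selects $1/f$ noise\label{pop}}

From now on we use the rectified model with a threshold step, $\mu=1$, and
weak noise. Static noise then leaves half of the ensemble silent forever. To
speed up the \emph{median} neuron the noise has to vary on the time scale $\tau$.
Neurons with different time constants therefore compete for the available power.

\subsection{A filter function for the median latency}

Let $X_\tau$ be the process (\ref{X}) built from $\eta(\tau s)$ in place of
$\eta(s)$. Define
\begin{equation}
M_\tau=\sup_{s\ge0}e^{-s}X_\tau(s)\ge0,\qquad
A_\tau(\nu)=\text{median of }M_\tau .
\end{equation}

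\begin{lemma}\label{weak}
Let $\mu=1$, and fix $\nu$, $\tau$, $t_0$ and $\tau_r$. As $\sigma\to0$, the
median latency $T_{1/2}$ of the rectified model satisfies
\begin{equation}
T_{1/2}/\tau-\ln(1/\sigma)\longrightarrow-\ln A_\tau(\nu)\in(-\infty,\infty].
\label{median}
\end{equation}
\end{lemma}

\pf Rescale time so that $\tau=1$. Fix $A>0$ and put $t=-\ln(\sigma A)$. Before
the step, $V\le\sigma\int_{-t_0}^0|\eta|\,ds$. So with probability tending to
one there is no earlier spike, and $V(0)\to0$. Until the first spike,
\[
e^s[V(s)-1]=\sigma e^sX(s)-1+\epsilon(s),\qquad
\epsilon(s)=V(0)-\sigma X(0)+\int_0^se^u[-1-\sigma\eta(u)]_+\,du .
\]
At $s=t$ the integral has mean at most $\Psi(1/\sigma)/A$. Hence
$\sup_{[0,t]}|\epsilon|\to0$ in probability. By stationarity and time reversal,
$\sup_{[0,t]}\sigma e^sX(s)$ has the law of $A^{-1}\sup_{[0,t]}e^{-s}X(s)$. By
(G1) and (G2), $M_\tau$ has no atom at $A$, so
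$\Pr\{T\le t\}\to\Pr\{M_\tau\ge A\}$. The function $g$ of (G2) is continuous.
The limit is therefore above $\frac12$ for $A<A_\tau$ and below $\frac12$ for
$A>A_\tau$. \epf

Thus $\sigma A_\tau$ is the noise amplitude that the median neuron can use.
Reference~\cite{sobie} expressed the Fano factor of the non-leaky neuron through
a low pass filter function. The next lemma bounds $A_\tau^2$ between two band
pass filter functions centered at $\omega=1/\tau$. It is proved in
Appendix~\ref{est}.

\begin{lemma}\label{filter}
There are a universal constant $K$, and numbers $B_\tau(\nu)\ge0$ defined for
all finite measures $\nu$, with the following properties.

(a) $B_\tau(\beta\nu)=\sqrt\beta\,B_\tau(\nu)$ for $\beta>0$, and
$B_\tau(\nu_1)\le B_\tau(\nu_1+\nu_2)\le B_\tau(\nu_1)+B_\tau(\nu_2)$.

(b) $B_\tau(\nu)^2\le K\int\min\{(\omega\tau)^2,(\omega\tau)^{-1/2}\}\,\nu(d\omega)$.

(c) For every spectrum,
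$K^{-1}\int\min\{(\omega\tau)^2,(\omega\tau)^{-2}\}\,\nu(d\omega)
\le A_\tau(\nu)^2\le B_\tau(\nu)^2$.

(d) Given $\varepsilon,\kappa\in(0,1)$, there is $B_0>0$ such that
$A_\tau(\nu)\ge(1-\kappa)B_\tau(\nu)$ for all $\tau$ and all spectra with
$\nu(\{0\})\ge\varepsilon$ and $B_\tau(\nu)\le B_0$.
\end{lemma}

Integrating (b) over $\ln\tau$ gives a budget that no spectrum can exceed:
\begin{equation}
\int_0^\infty A_\tau(\nu)^2\,\frac{d\tau}{\tau}
\le\int_0^\infty B_\tau(\nu)^2\,\frac{d\tau}{\tau}\le\frac52K .
\label{budget}
\end{equation}

\subsection{The optimal spectrum for a wide range of time constants}

Let the relaxation rates be $1/\tau=e^{\Lambda x}$ in some fixed unit, where
$\Lambda\ge1$ and $x$ has a fixed bounded probability density $w$ on $[0,1]$.
All neurons receive noise with the same spectrum. We average the limit
(\ref{median}) over the population, and seek to minimize the delay
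\begin{equation}
D_\Lambda(\nu)=-\int_0^1w(x)\ln A_{\tau(x)}(\nu)\,dx .
\end{equation}
Let $\nu_{1/f}(d\omega)=d\omega/(\Lambda\omega)$ on the band $[1,e^\Lambda]$.

\begin{theorem}\label{population}
As $\Lambda\to\infty$, the following hold.

(i) Both $\inf_\nu D_\Lambda(\nu)$ and $D_\Lambda(\nu_{1/f})$ equal
$\frac12\ln\Lambda+O(1)$.

(ii) For $1/f^\alpha$ noise on the same band with fixed $\alpha\ne1$, and for
Lorentzian noise of any width (which may depend on $\Lambda$),
$\liminf D_\Lambda/\Lambda>0$. For static noise, $D_\Lambda=\infty$.

(iii) If spectra $\nu_\Lambda$ satisfy
$D_\Lambda(\nu_\Lambda)-\inf_\nu D_\Lambda(\nu)\to0$, then
\begin{equation}
\nu_\Lambda\bigl([0,e^{\Lambda x_0}]\bigr)\longrightarrow\int_0^{x_0}w(x)\,dx
\qquad\text{for every }x_0\in(0,1).
\label{match}
\end{equation}
In particular, for log-uniform time constants ($w=1$), the power in each band
$(e^{\Lambda x_1},e^{\Lambda x_2}]$ with $0<x_1<x_2<1$ converges to that of
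$1/f$ noise.
\end{theorem}

\pf (i) By Eq.~(\ref{budget}), $\int wA_\tau^2\,dx=O(1/\Lambda)$ uniformly in
$\nu$. Jensen's inequality gives $D_\Lambda(\nu)\ge\frac12\ln\Lambda-O(1)$. In
the other direction, the band $[1,e^\Lambda]$ contains an interval of
logarithmic length $\frac12$ with $1/\tau$ as an endpoint. Lemma~\ref{filter}(c)
then gives, for every neuron in the population,
\begin{equation}
A_\tau(\nu)^2\ge\frac{\varepsilon}{2eK\Lambda}
\qquad\text{whenever }\nu\ge\varepsilon\nu_{1/f}.
\label{floor}
\end{equation}
Taking $\varepsilon=1$ completes (i).

(ii) Each power law or Lorentzian in question has a frequency $\omega_0$, a band
edge or the width, such that $\nu\{|\ln(\omega/\omega_0)|>u\}$ decays
exponentially in $u$, uniformly in $\Lambda$. Split the integral in
Lemma~\ref{filter}(b) at $u=\frac12|\ln\omega_0\tau|$. This gives
$A_\tau\le K_1e^{-k_1|\ln\omega_0\tau|}$, with $K_1,k_1>0$ independent of
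$\Lambda$. Since $w$ is bounded, the population average of $|\ln\omega_0\tau|$
is at least a positive constant times $\Lambda$. For static noise,
Lemma~\ref{filter} gives $A_\tau=0$.

(iii) Put $F=\int_0^{x_0}w\,dx$. Split $\nu_\Lambda=\nu_1+\nu_2$ into its parts
on $[0,e^{\Lambda x_0}]$ and on the complement. Suppose that along a subsequence
the mass of $\nu_1$ tends to $m\ne F$. We construct a spectrum that does better
by a fixed amount.

There are $\beta_1,\beta_2,\varepsilon>0$ such that
\[
\beta_1m+\beta_2(1-m)+2\varepsilon<1,\qquad
\Gamma\equiv F\ln\beta_1+(1-F)\ln\beta_2>0 .
\]
Indeed, the supremum of $\Gamma$ subject to $\beta_1m+\beta_2(1-m)<1$ is the
relative entropy of $(F,1-F)$ with respect to $(m,1-m)$, which is positive or
infinite. For large $\Lambda$ define the spectrum
\[
\tilde\nu=\beta_1\nu_1+\beta_2\nu_2+\varepsilon\nu_{1/f}+\varepsilon'\delta_0 ,
\]
where $\varepsilon'\ge\varepsilon$ makes the total mass one. Write $A,B$ for
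$A_\tau(\nu_\Lambda),B_\tau(\nu_\Lambda)$, and $\tilde A,\tilde B$ for the same
quantities under $\tilde\nu$.

Fix $x<x_0$. By Lemma~\ref{filter}(b), $B_\tau(\nu_2)$ is exponentially small in
$\Lambda$. By Eq.~(\ref{floor}) it is therefore $o(\tilde B)$. Parts (a) and (c)
of the lemma give
\[
A\le B\le B_\tau(\nu_1)+B_\tau(\nu_2)\le\bigl[\beta_1^{-1/2}+o(1)\bigr]\tilde B .
\]
For $x>x_0$ the same holds with the indices exchanged. For every $x$ we also
have $A\le\tilde B/\sqrt{\min(\beta_1,\beta_2)}$. Fatou's lemma now yields
\begin{equation}
\liminf\int_0^1w\ln(\tilde B/A)\,dx\ge\Gamma/2 .
\label{gain}
\end{equation}

It remains to replace $\tilde B$ by $\tilde A$. Choose $\kappa$ with
$\Gamma/2+\ln(1-\kappa)>0$. By Lemma~\ref{filter}(d),
$\tilde A\ge(1-\kappa)\tilde B$ except where $\tilde B>B_0$. By
Eq.~(\ref{budget}), the exceptional values of $x$ have measure $O(1/\Lambda)$.
There $\ln(\tilde A/\tilde B)\ge-\frac12\ln\Lambda-O(1)$, by Eq.~(\ref{floor})
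and $\tilde B^2\le K$. Combining this with Eq.~(\ref{gain}),
\[
\liminf\bigl[D_\Lambda(\nu_\Lambda)-D_\Lambda(\tilde\nu)\bigr]
\ge\Gamma/2+\ln(1-\kappa)>0 .
\]
This contradicts the hypothesis on $\nu_\Lambda$. \epf

\section{Conclusions\label{conc}}

The two optimality statements of Ref.~\cite{sobie} turn out to belong to
different problems. In the unrectified model with $\mu\ge1$, static noise is
exactly optimal for the first 35\% of an ensemble of identical neurons. It can
lose to a tone soon afterward, and no broadband noise is optimal at any deadline
that the noiseless neuron would miss. The case for $1/f$ noise comes from
differences between neurons. For a threshold step and weak noise, the median
latency is governed by the power near $1/\tau$, and depends on it
logarithmically. Power should then be shared among widely separated frequency
bands in proportion to the number of neurons that use them, for the same reason
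that proportional betting maximizes logarithmic wealth \cite{kelly}.

These results have limits. Theorems~\ref{lines} and \ref{tone} concern the
unrectified model; at finite noise in the rectified model we have only
Proposition~\ref{rect}. We have not shown that the total number of optimal lines
is always finite. Theorem~\ref{population} takes $\sigma\to0$ before
$\Lambda\to\infty$, and it fixes the optimal spectrum only on bands whose
logarithmic width is proportional to $\Lambda$. It leaves open whether a comb of
tones under a $1/f$ envelope improves on smooth $1/f$ noise by a bounded amount.

\appendix

\section{Strict improvement of a broadband spectrum\label{strict}}

We complete the proof of Theorem~\ref{lines}(i). The task is to bound Plackett's
derivative from below, uniformly in the time grid. We do so using paths that
touch the barrier near both ends of $[0,t]$.

Assume that $\rho$ has infinitely many support points in $[0,\Omega]$. Then $X$
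has full support in $C[0,t]$. Otherwise, by (G1), a nonzero signed measure on
$[0,t]$ would annihilate $X$. Its Fourier transform would be an entire function
vanishing on the support of $\rho$, hence identically zero, which is impossible.

Let $X_\lambda$ have spectral measure $(1-\lambda)\rho+\lambda\tilde\rho$. For
$\lambda\le\frac12$ it is the sum of a process $X'$ with spectral measure $\rho/4$
and an independent process of full support. The vector $y=(X'(0),X'(t))$ has a
positive continuous density $p$. Regressing $X'$ on $y$ gives
\[
X_\lambda(s)=y_1u(s)+y_2v(s)+R_\lambda(s).
\]
Here $R_\lambda$ is independent of $y$ and has full support. The functions $u,v$
are continuous and independent of $\lambda$, with $u(0)=v(t)=1$ and
$u(t)=v(0)=0$.

Choose $0<\ell<t/3$ so that $|u-1|+|v|\le\frac14$ on $I_1=[0,\ell]$, and
$|u|+|v-1|\le\frac14$ on $I_2=[t-\ell,t]$. Choose $\kappa>0$ with
$\kappa(\|u\|_\infty+\|v\|_\infty+1)<\ell(t-\ell)$. The event
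\[
E_\lambda=\bigl\{|R_\lambda(s)-a(s)+s(t-s)|<\kappa/2\text{ for all }s\in[0,t]\bigr\}
\]
has positive probability.

Take any finite grid $\{s_i\}$ containing $0$ and $t$. Fix $R_\lambda$ in
$E_\lambda$, and let $y$ range over $[-\kappa,\kappa]^2$. Then $X_\lambda<a$ on
$[\ell,t-\ell]$. For $n=1,2$, the maximum of $X_\lambda-a$ over the grid points
in $I_n$ is continuous in $y$ and lies within $3\kappa/4$ of $y_n$. It therefore
has opposite signs on the sides $y_n=\pm\kappa$ of the square. By the
Poincar\'e--Miranda theorem, both maxima vanish at some $y$ in the square. At
that $y$ we have $X_\lambda\le a$ on the whole grid, with equality at some
$s_i\in I_1$ and some $s_j\in I_2$.

For any $s_i\in I_1$ and $s_j\in I_2$, the determinant
$\Delta_{ij}=u(s_i)v(s_j)-v(s_i)u(s_j)$ lies in $[\frac12,2]$. Let $y^{ij}$ be
the unique $y$ for which $X_\lambda=a$ at $s_i$ and $s_j$; it is a function of
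$R_\lambda$. A linear change of variables expresses the face integral of (G3) as
\[
m_{ij}=\Delta_{ij}^{-1}\Bigl\langle p(y^{ij})\,
{\bf 1}\{X_\lambda\le a\text{ on the grid when }y=y^{ij}\}\Bigr\rangle .
\]
Let $p_0>0$ be the minimum of $p$ on the square. The preceding paragraph shows
that
\[
\sum_{s_i\in I_1,\ s_j\in I_2}m_{ij}\ge\tfrac12p_0\Pr(E_\lambda).
\]

By Eq.~(\ref{lower}), $d_0=\min_{[t/3,t]}(r-\tilde r)$ is positive. Apply
Plackett's formula for $0\le\lambda\le\frac12$, where all other pairs contribute
with the same sign, and Slepian's inequality for $\frac12\le\lambda\le1$. This
gives
\[
\Pr\{X_0\le a\text{ on the grid}\}-\Pr\{X_1\le a\text{ on the grid}\}
\ge\tfrac12d_0p_0\int_0^{1/2}\Pr(E_\lambda)\,d\lambda>0 .
\]
The right side does not depend on the grid. Along nested grids with dense union,
the left side tends to $P_{\tilde\nu}(t)-P_\nu(t)$, because $\sup X/a$ has no
atom at $1$. \epf

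\section{Estimates for the median latency\label{est}}

We prove Lemma~\ref{filter}. By rescaling frequencies we may take $\tau=1$ and
drop the subscript. Put $Y(s)=X(s)-X(0)$, and define
\[
G(z)=\sup_{s\ge0}\,[Y(s)-ze^s],\qquad B=\inf\{z>0:\av{G(z)}\le0\}.
\]
For $0<z<z'$ we have $G(z)\ge G(z')+z'-z$. Hence
\begin{equation}
\av{G(z)}<0\quad\text{for }z>B,\qquad
\av{G(z)}\ge B-z\quad\text{for }0<z<B .
\label{slope}
\end{equation}
Write $\|\cdot\|$ for the root mean square. Let $S_n=\sup_{[0,n]}|Y|$ and
$\delta=\|S_1\|$. By stationarity, $\|S_n\|\le n\delta$.

\emph{Proof of (b).} The Sobolev embedding $H^{3/4}(0,1)\subset C[0,1]$ bounds
$S_1^2$ by a constant times
$\int_0^1\!\int_0^1|X(s)-X(s')|^2|s-s'|^{-5/2}ds\,ds'$. Since
$\int_0^1(1-\cos\omega s)s^{-5/2}ds=O(\min\{\omega^2,\omega^{3/2}\})$, averaging
bounds $\delta^2$ by a constant times
$\int\min\{\omega^2,\omega^{-1/2}\}\,d\nu$. It now suffices to prove that
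\begin{equation}
B\le3\delta\quad\text{and}\quad\delta\le K_2B
\label{comp}
\end{equation}
with $K_2$ universal; the second inequality is needed for (d). Split the time
axis into unit intervals, and use $(x-y)_+\le x^2/(4y)$ for $y>0$:
\[
\av{G(z)}\le-\frac z2+\sum_{n\ge1}\av{(S_n-ze^{n-1}/2)_+}
\le-\frac z2+\frac{\delta^2}{2z}\sum_{n\ge1}n^2e^{1-n}.
\]
The last sum is less than $6$, so $B\le3\delta$. Conversely, for $z>B$ we have
$0>\av{G(z)}\ge\av{\sup_{[0,1]}Y}-ez$. Since $Y(0)=0$ and $Y$ is symmetric,
$\av{S_1}\le2\av{\sup_{[0,1]}Y}\le2eB$. Now (G1) gives $\delta\le K_2B$.

\emph{Proof of (a).} Multiplying $\nu$ by $\beta$ multiplies $Y$ by $\sqrt\beta$.
Adding measures corresponds to adding independent centered processes, which cannot
decrease $\av{G(z)}$, by Jensen's inequality. Finally, the value of $G(z_1+z_2)$ for
$Y_1+Y_2$ is at most $G(z_1)$ for $Y_1$ plus $G(z_2)$ for $Y_2$.

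\emph{Proof of (c).} For $z>B$, the convex functional
$\sup_s[X(s)-ze^s]=X(0)+G(z)$ has negative mean. It is continuous in the norm
$\sup_se^{-s/2}|X(s)|$, so by (G2) its median is negative. Therefore
$\Pr\{M\le z\}\ge\frac12$, and $A\le B$.

For the lower bound fix $s\in[0,1]$ with $\|Y(s)\|>0$. The variables
$U=[X(s)+X(0)]/2$ and $U'=Y(s)/2$ are independent, and
$\max\{X(0),X(s)\}=U+|U'|$. Put $z=\|U'\|/3$. If $U$ is nondegenerate, the function
$\psi(x)=\Pr\{U\le x\}-\frac12$ is odd and strictly increasing. Hence
\[
\Pr\{U+|U'|\ge z\}-\tfrac12=\av{\psi(|U'|-z)}
\ge\psi(z)\bigl[\Pr\{|Z|\ge\tfrac23\}-\Pr\{|Z|<\tfrac13\}\bigr]>0 .
\]
If $U=0$, the left side is plainly positive as well. So
$A\ge z/e=\|Y(s)\|/(6e)$ for all $s\in[0,1]$. The claim follows by averaging over
$s$, because
\[
\int_0^1\|Y(s)\|^2ds=2\int\frac{1-\omega^{-1}\sin\omega}{1+\omega^2}\,\nu(d\omega),
\]
and the integrand is at least a positive constant times
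$\min\{\omega^2,\omega^{-2}\}$.

\emph{Proof of (d).} We may assume $0<B\le1$. Put $z=(1-\kappa)B$, so that
$\av{G(z)}\ge\kappa B$ by Eq.~(\ref{slope}). For an integer $L\ge1$, let $G_L$ be the
supremum defining $G(z)$ restricted to $[0,L]$. Since $G_L\ge-z$,
\[
\av{G(z)-G_L}\le\sum_{n>L}\av{[S_n-z(e^{n-1}-1)]_+}
\le\sum_{n>L}\frac{n^2\delta^2}{4z(e^{n-1}-1)} .
\]
By Eq.~(\ref{comp}) we can choose $L$, depending only on $\kappa$, so that
$\av{G_L}\ge\kappa B/2$.

The static component ensures that $r_0=r(0)$ lies in $[\varepsilon,1]$.
Regression on $X(0)$ gives
\[
X(s)=[1-\vartheta(s)]X(0)+W(s),\qquad \vartheta(s)=\frac{\|Y(s)\|^2}{2r_0},
\]
where $W=Y+\vartheta X(0)$ is independent of $X(0)$. On $[0,L]$ we have
$0\le\vartheta\le L^2K_2^2B^2/(2\varepsilon)$, which is at most $\frac12$ for small
$B$. Define
\[
H=\sup_{0\le s\le L}\frac{W(s)-ze^s}{1-\vartheta(s)} .
\]
Then $H$ is independent of $X(0)$, and $X(0)\ge-H$ implies $M\ge z$. Moreover,
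\[
|H-G_L|\le2\bigl(|X(0)|+S_L+ze^L\bigr)\max_{[0,L]}\vartheta .
\]
Thus $\|H-G_L\|=O(B^2)$ and $\|H\|=O(B)$, with constants depending only on
$\varepsilon$ and $\kappa$. Using $Q(-x)\ge\frac12+\phi(0)x-x^2$, we obtain
\[
\Pr\{M\ge z\}\ge\av{Q(-H/\sqrt{r_0})}
\ge\tfrac12+\tfrac12\phi(0)\kappa B-O(B^2).
\]
This exceeds $\frac12$ once $B\le B_0(\varepsilon,\kappa)$. Hence
$A\ge z=(1-\kappa)B$. \epf

\end{document}
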